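\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,natbib,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PME}{\mathrm{PME}}
\newcommand{\sPME}{\widetilde{\mathrm{PME}}}
\newcommand{\cE}{\mathcal{E}}

\title{Must the Maximizer Generalize?\\ The Primal Gap and the Learnability of Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for minimax learners are usually obtained by keeping the maximizer from overfitting. Ozdaglar, Pattathil, Zhang and Zhang proposed the {\it primal gap} as the metric for such bounds, in place of the {\it primal risk}. We ask whether this metric describes exactly what can be learned, and whether it says more than the primal risk of a better chosen game would. We answer both questions for bounded losses, without convexity, concavity or smoothness. First, a minimax problem is learnable under every regularizer if and only if its empirical primal gap converges uniformly. Second, on $d$-bit data, every such problem has nearly the same primal gap as a game with an $\ell_1$-bounded linear discriminator. The primal risk of that game converges at a sample size that is polynomial in the original one and linear in $d$. Third, the factor $d$ is necessary up to a logarithm. We construct a problem whose primal gap converges at rate $n^{-1/2}$, uniformly in $d$, while every bounded game that selects the same models with a fixed margin overfits until $n=\Omega(d/\log d)$. On a countable domain the separation is infinite: a bilinear problem that gradient descent-max learns at rate $n^{-1/2}$ has no faithful reformulation, over any compact model set, with a maximizer of finite capacity or with stable approximate saddle points.
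\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic minimax problem asks for a model $w$ that solves
\[
\min_{w\in W}\max_{\theta\in\Theta}E_{z\sim P}[f(w,\theta;z)]
\]
when $P$ is known only through $n$ samples. Generative adversarial networks (GANs) \citep{gan} are the best-known example. The difficulty that is absent from ordinary learning is that a second player sees the same samples and can overfit them.

The literature deals with this by constraining the second player, through the size of its class \citep{arora}, strong concavity \citep{zhwz}, or stability \citep{farnia,lei}. \citet{opzz} showed that the usual generalization error of the primal risk can be nonpositive even when the learned model is poor. They proposed to study the primal gap, the excess of the primal risk over its minimum. They split its generalization error into two terms and bounded each through a {\it capacity} of the maximizer. This led them to conclude that gradient descent-ascent (GDA), which implicitly restricts the maximizer, can generalize better than gradient descent-max (GDMax).

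These results are sufficient conditions, and they leave two doubts about the metric. The primal gap might fail to generalize in problems that some other method can learn. Or it might be a mere convenience: whenever it generalizes, one might be able to pass to an equivalent game whose maximizer does not overfit, and use the primal risk there. This is what happens for the Kullback--Leibler GAN, where the equivalent problem is maximum likelihood. We therefore ask:
\begin{center}
{\it Which minimax problems are learnable, and can they always be\\ reformulated so that the maximizer generalizes?}
\end{center}

\paragraph{Contributions.} First, we show that uniform convergence of the primal gap is necessary and sufficient for learnability under all regularizers, with polynomially related sample sizes (Theorem \ref{thm:char}). Second, we prove a structure theorem. On $d$-bit data, every learnable problem, including a nonconvex-nonconcave one, is approximately a nonconvex-concave game with a linear discriminator of bounded $\ell_1$ norm. Restricting the maximizer is thus always possible, at a cost linear in $d$ (Theorem \ref{thm:upper}). Third, in our main result, we show that this cost is unavoidable up to a factor $\log d$ (Theorem \ref{thm:lower}). The lower bound covers every replacement of the maximizer and of the loss, and not only restrictions of the given ones. Finally, on a countable domain, no sample size suffices, even if the models are reparametrized as well (Theorem \ref{thm:infinite}). Hence there are learnable problems that no analysis based on a stable or finite-capacity maximizer can explain, in the sense of Corollary \ref{cor:stable}. Table \ref{tab} places these results next to earlier ones.

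\begin{table}[t]
\centering\small
\begin{tabular}{|P{4cm}|P{4.2cm}|P{7.2cm}|}
\hline
Reference & Setting & Result\\ \hline
\citet{ssss} & minimization & learnable iff some stable rule asymptotically minimizes the empirical risk\\ \hline
\citet{opzz} & smooth, concave in $\theta$, finite capacities & the primal gap of a stable algorithm generalizes\\ \hline
\citet{amms} & binary discriminators, all pairs of generators & generators can be compared iff the VC dimension is finite\\ \hline
Theorem \ref{thm:char} & any bounded loss & learnable under all regularizers iff the primal gap converges uniformly\\ \hline
Theorem \ref{thm:upper} & any bounded loss, $d$-bit data & some surrogate has primal risk error $O(\sqrt{d/n})$\\ \hline
Theorem \ref{thm:lower} & two models, $d$-bit data & gap error $O(n^{-1/2})$, but every surrogate needs $n=\Omega(d/\log d)$\\ \hline
Theorem \ref{thm:infinite} & bilinear, countable domain & gap error $O(n^{-1/2})$, but every compact surrogate overfits at every $n$\\ \hline
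\end{tabular}
\caption{Conditions for learning. Surrogates are defined in Section \ref{sec:surr}. In the rows for Theorems \ref{thm:upper} and \ref{thm:lower}, the accuracy, the normalized margin and the sample complexity of the original problem are held fixed.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Learnability of minimization problems.} Strict consistency of empirical risk minimization is equivalent to one-sided uniform convergence \citep{vapnik}. Our quantifier over regularizers plays the role of strictness, except that we allow arbitrary learners. \citet{ssss} characterize learnability by stability. A key step there is that the empirical optimal value of a learnable problem converges to the population value. Our Lemma \ref{lem:holdout} adapts their subsampling argument. Theorems \ref{thm:lower} and \ref{thm:infinite} show that this key step fails for minimax problems, and that reformulation does not restore it.

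\paragraph{Algorithm-dependent generalization.} Stability bounds are known for empirical saddle points \citep{zhwz}, gradient methods \citep{farnia,lei,opzz}, primal stationarity \citep{zhzh} and biased gradient methods \citep{zeng}. \citet{bgm} obtain nearly optimal rates for the strong primal-dual gap of convex-concave problems. These works rely on convexity, concavity or related structure, and do not aim at necessary conditions for learning.

\paragraph{Algorithm-independent generalization.} \citet{bkm} show that, on large domains, one cannot select the better of two distributions in total variation within a factor below three. \citet{amms} show that a binary discriminator class permits the comparison of all pairs of generators exactly when its VC dimension is finite; see \citet{ammsw} for real-valued classes. In the binary setting, then, the ability to compare models forces the discriminator to generalize. Our lower bounds show that this is false for general minimax problems.

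\paragraph{Origins of the techniques.} Restricting a discriminator is dual to an infimal convolution \citep{farniatse,liu}, and we use this in Theorem \ref{thm:upper}. The features there come from a hybrid argument, similar to the one \citet{dwork} apply to property testers. Lemma \ref{lem:block} uses sample compression \citep{lw}. The obstruction in our lower bounds is related to the fact that differences of bounded convex functions cannot oscillate indefinitely along trees \citep{cepedello}. Our recursions are in the spirit of the construction of graphs with large chromatic number by \citet{zykov}. The new step is to alternate mixing with sampling.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

\begin{Assumption}\label{ass}
The data domain $Z$ is countable, $W$ and $\Theta$ are nonempty sets, and $f$ takes values in $[0,1]$.
\end{Assumption}

Countability serves to avoid questions of measurability. Learners may be randomized, provided the expectations below are defined. For a distribution $P$ on $Z$, write $r_P(w,\theta)=E_{z\sim P}f(w,\theta;z)$. The {\bf primal risk}, the {\bf value} and the {\bf primal gap} are
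\[
r_P(w)=\sup_{\theta}r_P(w,\theta),\qquad V(P)=\inf_w r_P(w),\qquad \Delta_P(w)=r_P(w)-V(P).
\]
A dataset $S$ has empirical distribution $P_S$, and we abbreviate $r_{P_S},\Delta_{P_S}$ to $r_S,\Delta_S$. The map $P\mapsto r_P(w)$ is convex, being a supremum of linear maps. Moreover,
\begin{equation}\label{eq:lip}
|r_P(w)-r_Q(w)|\le \TV(P,Q),\qquad |\Delta_P(w)-\Delta_Q(w)|\le 2\TV(P,Q).
\end{equation}
Let $w_S^A$ be the output of an algorithm $A$ on $S\sim P^n$. Following \citet{opzz}, put $\zeta^P_{gen}(A)=E[r_P(w_S^A)-r_S(w_S^A)]$ and $\zeta^{PG}_{gen}(A)=E[\Delta_P(w_S^A)-\Delta_S(w_S^A)]$. Then
\begin{equation}\label{eq:decomp}
\zeta^{PG}_{gen}(A)=\zeta^P_{gen}(A)+E[V(P_S)-V(P)].
\end{equation}
They call the last term the Primal Min Error. Its worst case is
\begin{equation}\label{eq:pme}
\PME_n=\sup_P E_{S\sim P^n}[V(P_S)-V(P)]\ \le\ \sup_{P,w}E_{S\sim P^n}[r_S(w)-r_P(w)].
\end{equation}
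The inequality follows by taking $w$ nearly optimal for $P$. Thus a large $\PME_n$ means that the maximizer overfits against a fixed model, and that the empirical primal risk is far from the population one.

\subsection{Learnability}

A {\it regularizer} is a function $b:W\to[0,2]$ known to the learner. Let $\Delta^b_P$ be the primal gap of the loss $f+b$. It takes values in $[0,3]$ and also satisfies \eqref{eq:lip}.

\begin{Definition}[Learnability]
Let
\begin{align*}
\cE_n&=\sup_b\inf_A\sup_P E\,\Delta^b_P(w_S^A),\\
\Gamma_n&=\sup_b\sup_P E\sup_w\big[\Delta^b_P(w)-\Delta^b_S(w)\big],\\
U_n&=\sup_P E\sup_w\big|\Delta_P(w)-\Delta_S(w)\big|,
\end{align*}
where $S\sim P^n$. The problem is {\bf learnable under all regularizers} if $\cE_n\to0$.
\end{Definition}

Here $\cE_n$ is the error of the best learner, which need not solve any empirical game. The quantity $\Gamma_n$ is the supremum of $\zeta^{PG}_{gen}(A)$ over algorithms, distributions and regularizers. The quantity $U_n$ involves only the original problem.

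\subsection{Surrogate games}\label{sec:surr}

The two terms in \eqref{eq:decomp} can be large and cancel. In the following familiar case the cancellation is an artifact of the formulation.

\begin{Example}[Kullback--Leibler GAN]\label{ex:kl}
Let $Z=\{0,1\}^d$, let the generators $Q_w$ have full support, and let $f(w,\theta;z)=\theta(z)-E_{Q_w}e^{\theta-1}$ with $\theta\in\mathbb R^Z$ \citep{fgan}. (This loss is unbounded and serves only as an illustration.) Then $r_P(w)=-H(P)-E_P\ln Q_w(z)$, where $H$ is the entropy. For uniform $P$, the empirical primal risk has bias at least $d\ln2-\ln n$. The bias does not depend on $w$, so it cancels in the primal gap. Deleting the entropy term gives maximum likelihood, which has the same primal gap and no maximizer.
\end{Example}

To ask whether such a repair always exists, we use a broad notion of reformulation, modeled on calibrated surrogate losses \citep{bjm}.

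\begin{Definition}[Surrogate]
A {\bf surrogate} is a minimax problem $(\tilde W,\tilde\Theta,\tilde f)$ on the same domain $Z$, with a bounded loss, together with a decoder $\lambda:\tilde W\to W$. Its quantities carry tildes, and its {\bf range} is $R=\sup_P\tilde V(P)-\inf_P\tilde V(P)$.
\begin{enumerate}
\item It is {\bf $(\epsilon,\delta)$-faithful}, with margin $\delta>0$, if $\tilde\Delta_P(u)<\delta$ implies $\Delta_P(\lambda(u))<\epsilon$ for all $P$ and $u\in\tilde W$.
\item It is {\bf on the same models} if $\tilde W=W$ and $\lambda$ is the identity.
\item It is {\bf compact} if for every $\tau>0$ there is a finite $F\subseteq\tilde W$ with $\min_{u\in F}\tilde\Delta_P(u)\le\tau$ for all $P$.
\end{enumerate}
\end{Definition}

Shrinking $\Theta$, penalizing $\theta$, smoothing the loss and changing the discriminator architecture all produce surrogates on the same models. A surrogate is compact whenever $\tilde W$ is a compact metric space and $\tilde f$ is uniformly Lipschitz in $u$. A surrogate may depend on $n$, but not on the data or on $P$.

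\section{The Primal Gap Characterizes Learnability}\label{sec:char}

All proofs are in the appendix. We begin with one learner and one regularizer, which may be zero. A learner that succeeds for every distribution also has a small empirical primal gap on held-out data, however strong the maximizer is.

\begin{Lemma}\label{lem:holdout}
Suppose that $E_{T\sim Q^m}\Delta^b_Q(w_T^A)\le\epsilon$ for all $Q$. If $n\ge m$, and $T\sim P^m$ and $S\sim P^n$ are independent, then $E\,\Delta^b_S(w_T^A)\le\epsilon+4m^2/n$.
\end{Lemma}

We apply this lemma with a regularizer that makes all models tie under $P$, except for one that is slightly better. The learner must find that model, so the model must remain nearly optimal on held-out data. This constrains the empirical risks of all models at once.

\begin{Theorem}\label{thm:char}
Under Assumption \ref{ass}, for all $m,n\ge1$,
\[
\cE_n\le\Gamma_n\le2U_n,\qquad \Gamma_n\le4\cE_m+\frac{8m^2}{n},\qquad U_n\le12\cE_m+\frac{30m}{\sqrt n}.
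\]
Consequently, the following are equivalent: the problem is learnable under all regularizers; the primal gap generalizes for all algorithms, i.e., $\Gamma_n\to0$; and the empirical primal gap converges uniformly, i.e., $U_n\to0$.
\end{Theorem}

In particular, if $\cE_m\le\epsilon$, then an exact solution of the empirical game has expected population primal gap $O(\epsilon)$ once $n\ge m^2/\epsilon$.

\begin{Remark}\label{rem:reg}
The quantifier over regularizers cannot be dropped, since even minimization problems can be learnable without uniform convergence \citep{ssss}. If $f$ is $L$-Lipschitz in $w$, it is enough to quantify over $2L$-Lipschitz regularizers, at the cost of doubling the constants in the last two bounds.
\end{Remark}

\section{Comparison of the Primal Gap and the Primal Risk}\label{sec:compare}

\subsection{Restricting the maximizer costs at most the dimension}

On a finite domain, the repair in Example \ref{ex:kl} has a general counterpart.

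\begin{Theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} holds and $|Z|\le2^d$ with $d\ge1$. Let $k\ge1$ be an integer and $\tau>0$. There are $p\le2^{2kd-1}$ features $\Phi:Z\to[0,1]^p$ and a function $c(w,\theta)$, convex in $\theta$, such that the surrogate on the same models given by
\[
\tilde f(w,\theta;z)=\langle\theta,\Phi(z)\rangle-c(w,\theta),\qquad \tilde\Theta=\{\theta\in\mathbb R^p:\|\theta\|_1\le k/\tau\}
\]
has the following properties for all $P$, $w$ and $n$:
\begin{enumerate}
\item $0\le\tilde r_P(w)\le r_P(w)$;
\item $|\tilde\Delta_P(w)-\Delta_P(w)|\le8U_k+2\tau$;
\item $E_{S\sim P^n}\sup_{w',\theta}|\tilde r_S(w',\theta)-\tilde r_P(w',\theta)|\le(k/\tau)\sqrt{kd/n}$.
\end{enumerate}
\end{Theorem}

The new maximizer is weaker than the old one, nearly preserves the primal gap, and does not overfit. By Theorem \ref{thm:char}, if $\cE_m\le\tau$ we may take $k=\lceil m^2/\tau^2\rceil$, and the error in part 2 is $O(\tau)$.

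Conversely, parts 2 and 3 bound $U_n$ by twice the sum of the two errors. So a family of problems on $d$-bit data is learnable under all regularizers from $\mathrm{poly}(d,1/\epsilon)$ samples exactly when its primal gap has $\epsilon$-approximations of this linear form with polynomial $\ell_1$ radius and polynomial $\log p$. In this sense the capacity viewpoint of \citet{opzz}, with the $\ell_1$ norm in place of the Euclidean one, captures all of polynomial learnability.

The factor $d$ in part 3 is present even if the original problem is learnable at a dimension-free rate. We show next that it has to be.

\subsection{Block problems}

A {\it block} is an unordered pair $B=\{X,Y\}$ of disjoint nonempty finite subsets of $Z$, called its {\it sides}. It {\it contains} the points of $X\cup Y$. Two points on opposite sides form a {\it cross pair} of $B$. A nonempty family $\mathcal B$ of blocks is {\it separated} if no cross pair of a block is contained in another block.

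Given such a family, let
\[
\Theta_0=\{2\cdot\one_X+\one_Y,\ \one_X+2\cdot\one_Y:\{X,Y\}\in\mathcal B\},\qquad
\Theta_1=\Theta_0\cup\{2\cdot\one_{X\cup Y}-\tfrac25:\{X,Y\}\in\mathcal B\}.
\]
The {\bf block problem} has $W=\{0,1\}$ or $W=[0,1]$, $\Theta=\mathrm{conv}(\Theta_0)\times\mathrm{conv}(\Theta_1)$, and
\begin{equation}\label{eq:block}
f(w,\theta;z)=\tfrac13\Big[1+(1-w)\,\theta_0(z)+w\big(\theta_1(z)-\tfrac1{20}\big)\Big]\in[0,1].
\end{equation}
This loss is bilinear, in the usual sense of being affine in each player's variable. Its primal risk is $r_P(w)=r_P(0)+wD(P)$, where $D(P)=r_P(1)-r_P(0)$. We call $P$ {\it positive} if $D(P)=1/60$ and {\it negative} if $D(P)=-1/60$.

\begin{Lemma}\label{lem:block}
Let $\mathcal B$ be separated. Put $g_B(P)=\min\{P(X),P(Y)\}$ and $G(P)=\sup_{B\in\mathcal B}g_B(P)$.
\begin{enumerate}
\item $D(P)=\frac13\big(G(P)-\frac25\big)_+-\frac1{60}$. In particular, $|D(P)|\le\frac1{60}$.
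\item $U_n\le C_0/\sqrt n$ for all $n$, where $C_0$ is an absolute constant.
\item If $P$ gives mass $1/2$ to each side of a block, then $P$ is positive. If two independent draws from $P$ lie on a common side of some block with probability at least $3/4$, then $P$ is negative.
\end{enumerate}
\end{Lemma}

The maximizer can overfit badly, because the whole sample may lie on one side of a block. This affects all models equally. They differ only when both sides of a block are heavy, and then two sample points identify the block.

The data-independent model $w=1/2$ always has primal gap at most $1/120$. A $(1/120,\delta)$-faithful surrogate is therefore required only to do strictly better than this trivial guarantee.

\subsection{The dimension is necessary}

\begin{Theorem}\label{thm:lower}
For every sufficiently large integer $d$ there is a block problem with $W=\{0,1\}$ and $|Z|\le2^d$ such that:
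\begin{enumerate}
\item $U_n\le C_0/\sqrt n$ for all $n$;
\item every $(1/120,\delta)$-faithful surrogate on the same models, with range $R$, satisfies
\[
\sPME_n\ \ge\ 2\delta-65R\,\frac{n\log_2d}{d}\qquad\text{for all } 2\le n\le\frac{d}{32\log_2d}.
\]
\end{enumerate}
\end{Theorem}

The proof follows the value $\tilde V$ through a cycle of three steps. We mix positive distributions into a negative one, replace it by an empirical distribution, and mix two such empirical distributions into a positive one. Each mixing step changes the optimal model, and convexity in $P$ then forces the value down by $\delta$. Only overfitting in the sampling step can raise it again. We fit about $d/(n\log d)$ consecutive cycles into a domain of size $2^d$, so the value would leave its range unless the surrogate overfits by nearly $2\delta$.

Together, Theorems \ref{thm:upper} and \ref{thm:lower} determine the cost of working with the primal risk at a fixed margin, up to a logarithm.

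\begin{Corollary}\label{cor:price}
\begin{enumerate}
\item Every problem with $|Z|\le2^d$ and $U_n\le C_0/\sqrt n$ for all $n$ has a $(1/120,1/240)$-faithful surrogate on the same models with $R\le1$ and $\sup_PE\sup_w|\tilde r_S(w)-\tilde r_P(w)|=O(\sqrt{d/n})$.
\item For any surrogate as in Theorem \ref{thm:lower} with $R\le1$ and $\delta\le1$, and any $n\ge2$, the bound $\sPME_n\le\delta$ requires $n\ge\delta d/(65\log_2d)$.
\item For any surrogate as in Theorem \ref{thm:lower}, whatever its range and margin, and any $n\ge2$, the bound $\sup_PE|\tilde V(P_S)-\tilde V(P)|\le\delta$ requires $n\ge\big(d/(1300\log_2d)\big)^{2/3}$.
\end{enumerate}
\end{Corollary}

The last part shows that letting the margin shrink with $d$ does not remove the polynomial cost.

\subsection{Infinite domains: stability, capacity and GDMax}

On a countable domain the obstruction holds at every sample size. It also survives a change of the model set.

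\begin{Theorem}\label{thm:infinite}
There is a block problem with $W=[0,1]$ on a countable domain such that $U_n\le C_0/\sqrt n$ for all $n$, while every compact $(1/120,\delta)$-faithful surrogate satisfies $\sPME_n\ge2\delta$ for all $n\ge1$.
\end{Theorem}

GDMax learns this problem in one step. At $w=1/2$ the exact empirical best response gives the gradient $D(P_S)$. A projected step of size $\sqrt n$ then reaches an empirical minimizer, unless $|D(P_S)|\le1/(2\sqrt n)$. In either case the empirical primal gap is at most $1/(2\sqrt n)$, so the expected population primal gap is at most $(C_0+1/2)/\sqrt n$. Neither of the two standard tools can account for this.

\begin{Corollary}\label{cor:stable}
Consider any compact $(1/120,\delta)$-faithful surrogate for the problem of Theorem \ref{thm:infinite}, and any $n$.
\begin{enumerate}
\item Suppose that an algorithm returns $(u_S,\theta_S)$ with $E[\tilde r_S(u_S)-\inf_u\tilde r_S(u,\theta_S)]\le\alpha$ for all $P$. Suppose also that $|E_A[\tilde f(u,\theta_S;z)-\tilde f(u,\theta_{S'};z)]|\le\beta$ for all $u,z$ and all datasets $S,S'$ that differ in one sample. Then $\alpha+\beta\ge2\delta$.
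\item Suppose that the surrogate satisfies the concavity and smoothness assumptions of \citet{opzz} and is $L$-Lipschitz in $\theta$. Then its empirical capacity satisfies $LC_e\ge\delta\sqrt n/2$.
\end{enumerate}
\end{Corollary}

Thus no run of GDA, or of any other method, on any such surrogate can have both vanishing instability and vanishing empirical primal-dual risk. This is consistent with the examples of \citet{opzz}, in which GDA does better than GDMax on particular distributions. It shows that the cancellation in \eqref{eq:decomp} is sometimes essential, so that the two terms cannot be made small separately.

\begin{Remark}
Compactness is needed in Theorem \ref{thm:infinite}. Take one model for each block $B$, with primal risk $1-g_B(P)$ and decoded as $0$, and one more model with constant risk $11/20$, decoded as $1$. By Lemma \ref{lem:block}, this surrogate is $(1/120,1/40)$-faithful and has $\sPME_n=O(n^{-1/2})$. It hands the search over infinitely many blocks to the minimizer.
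\end{Remark}

\section{Conclusions}

We have shown that convergence of the primal gap is equivalent to learnability under all regularizers. Convergence of the primal risk is a strictly stronger requirement, even after the game is reformulated. At a fixed margin, its worst-case cost is linear in the number of bits per sample, up to a logarithm, and on countable domains it can be unattainable.

Our results are distribution-free and make no claim about computation. The lower bounds do not cover restrictions of the maximizer that are chosen from the data. It remains open to remove the logarithm in Theorem \ref{thm:lower}, and to find the optimal exponent, between $2/3$ and $1$, in the last part of Corollary \ref{cor:price}.

\appendix

\section{Existing Related Results}\label{app:facts}

We use the following known facts.
\begin{enumerate}
\item[(F1)] A continuous convex-concave function on a product of compact convex subsets of Euclidean spaces satisfies $\min\max=\max\min$ \citep{sion}.
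\item[(F2)] For functions $\phi_1,\dots,\phi_p:Z\to[0,1]$ and $S\sim P^n$, Hoeffding's lemma gives
\[
E\max_j|E_{P_S}\phi_j-E_P\phi_j|\le\sqrt{\ln(2p)/(2n)}.
\]
\item[(F3)] If $a=\sum_z\sqrt{P(z)Q(z)}$, then $\TV(P^n,Q^n)\le\sqrt{1-a^{2n}}$.
\item[(F4)] If replacing one sample changes the expected loss of an algorithm at every test point by at most $\beta$, then its expected empirical and population losses differ by at most $\beta$ \citep{be,ssss}.
\item[(F5)] Let the loss be smooth, concave in $\theta$ on a closed convex Euclidean set, and $L$-Lipschitz in $\theta$. Let $C_e=\sup_{S,w}\mathrm{dist}(0,\arg\max_\theta r_S(w,\theta))$. Then $\PME_n\le4LC_e/\sqrt n$ \citep[proof of Theorem 3]{opzz}. We use this only in part 2 of Corollary \ref{cor:stable}.
\end{enumerate}
We also use an elementary inequality. If $\xi$ takes values in an interval of length $\ell$ and $\Pr(\mathcal A)>0$, then
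\begin{equation}\label{eq:cond}
E[\xi\mid\mathcal A]\le E\xi+\ell\,\Pr(\mathcal A^c).
\end{equation}

\section{Proofs in Section \ref{sec:char}}

\subsection{Proof of Lemma \ref{lem:holdout}}

Draw $S_0\sim P^n$ and $m$ independent uniform indices in $[n]$. Let $T$ list the corresponding entries of $S_0$. Given $S_0$, the list $T$ is an i.i.d.\ sample from $P_{S_0}$, so $E\Delta^b_{S_0}(w_T^A)\le\epsilon$. The indices are distinct except with probability at most $m^2/(2n)$. By \eqref{eq:cond}, conditioning on distinct indices raises this expectation by at most $3m^2/(2n)$.

Now replace the selected entries of $S_0$ by fresh draws from $P$, and call the result $S$. Given distinct indices, $T\sim P^m$ and $S\sim P^n$ are independent. By \eqref{eq:lip}, the replacement changes the empirical gap by at most $2m/n$. The total is at most $\epsilon+4m^2/n$. \hfill\qed

\subsection{Proof of Theorem \ref{thm:char}}

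For a given $P$, write $e_S(w)=r_P(w)-r_S(w)$.

\textbf{Step 1.} We claim that
\begin{equation}\label{eq:gamma}
\Gamma_n=\sup_P\sup_{v\in W}E_{S\sim P^n}\sup_w\,[e_S(w)-e_S(v)].
\end{equation}
For any $b$ and $v$ we have $\Delta^b_P(w)-\Delta^b_S(w)\le e_S(w)-e_S(v)+\Delta^b_P(v)$. Taking $v$ nearly optimal for $P$ proves ``$\le$''. For ``$\ge$'', take $b(w)=\one\{w\ne v\}$, which makes $v$ optimal under every distribution.

Since $e_S$ and $\Delta_P-\Delta_S$ differ by a constant in $w$, \eqref{eq:gamma} gives $\Gamma_n\le2U_n\le2$. A learner that returns a model with empirical gap at most $\tau$ has expected population gap at most $\Gamma_n+\tau$. Hence $\cE_n\le\Gamma_n$.

\textbf{Step 2.} Fix $t>2\cE_m+4m^2/n$. We show that $\Gamma_n\le2t$. We may assume $t\le1$, and then $m\le n$. Fix $P$ and $v$, and define
\[
b(w)=1-r_P(w)+t\,\one\{w\ne v\}\in[0,2].
\]
Then $\Delta^b_P(w)=t\,\one\{w\ne v\}$. Choose an $m$-sample learner for $b$ whose worst-case error $\epsilon$ satisfies $2\epsilon+4m^2/n<t$. By Lemma \ref{lem:holdout}, its output $u$ on $T\sim P^m$ satisfies
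\[
E_u\big[\Delta^b_P(u)+E_S\Delta^b_S(u)\big]<t.
\]
So the bracket is below $t$ for some fixed $u$. This forces $u=v$, and hence $E_S\Delta^b_S(v)<t$. On the other hand, $r_S(w)+b(w)=1-e_S(w)+t\one\{w\ne v\}$, so
\[
\Delta^b_S(v)\ge\sup_w[e_S(w)-e_S(v)]-t.
\]
By \eqref{eq:gamma}, $\Gamma_n\le2t$. Letting $t$ decrease gives $\Gamma_n\le4\cE_m+8m^2/n$.

For Remark \ref{rem:reg}, replace $t\one\{w\ne v\}$ by $\min\{t,L\|w-v\|\}$. The same argument yields $u$ with $L\|u-v\|+E_S\Delta^b_S(u)<t$. Since $\Delta^b_S$ is $3L$-Lipschitz, $E_S\Delta^b_S(v)<3t$, and so $\Gamma_n\le4t$.

\textbf{Step 3.} It remains to control deviations in the other direction. Fix $P$, $v$ and an integer $k\ge1$, and put $h_w(Q)=r_Q(w)-r_Q(v)$. Each $h_w$ is $2$-Lipschitz in total variation. By \eqref{eq:gamma}, for every $Q$,
\begin{equation}\label{eq:two}
E_{T\sim Q^k}\sup_w[h_w(Q)-h_w(P_T)]\le\Gamma_k,\qquad \sup_wE_{T\sim Q^k}[h_w(P_T)-h_w(Q)]\le\Gamma_k.
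\end{equation}
The second inequality uses \eqref{eq:gamma} with the roles of $v$ and $w$ exchanged.

Draw $S_0\sim P^n$, and form $T_0$ from $k$ independent uniform indices into $S_0$. Obtain $T$ from $T_0$ by redrawing from $P$ every entry whose index has appeared earlier. Obtain $S$ from $S_0$ by redrawing every entry whose index was selected. Whatever the indices are, $T\sim P^k$ and $S\sim P^n$ are independent. Also $\TV(P_S,P_{S_0})\le k/n$ and $E\,\TV(P_T,P_{T_0})\le k/(2n)$. The first inequality in \eqref{eq:two}, with $Q=P_{S_0}$, therefore gives
\[
E\sup_w[h_w(P_S)-h_w(P_T)]\le\Gamma_k+3k/n.
\]
Move the expectation over $T$ inside the supremum, and apply the second inequality with $Q=P$. We obtain
\[
E\sup_w[e_S(v)-e_S(w)]=E\sup_w[h_w(P_S)-h_w(P)]\le2\Gamma_k+3k/n.
\]
The number $V(P)-V(P_S)$ lies between $\inf e_S$ and $\sup e_S$. Thus $\sup_w|\Delta_P(w)-\Delta_S(w)|\le\sup e_S-\inf e_S$, and
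\[
U_n\le\Gamma_n+2\Gamma_k+3k/n.
\]
If $m\le\sqrt n$, take $k=\lceil m\sqrt n\rceil\le2m\sqrt n$. Step 2 gives $U_n\le12\cE_m+(8+16+6)m/\sqrt n$. If $m>\sqrt n$, the bound holds because $U_n\le1$. The equivalences follow by letting first $n$ and then $m$ tend to infinity. \hfill\qed

\section{Proofs in Section \ref{sec:compare}}

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1: the features.} For $T,T'\in Z^k$ let $h(T,T')=\sup_w|\Delta_T(w)-\Delta_{T'}(w)|\in[0,1]$. This function is symmetric in the entries of $T$. For every $(T_0,T')\in Z^{k-1}\times Z^k$, define a feature
\[
\Phi_{T_0,T'}(z)=h\big((z,T_0),T'\big).
\]
There are $p=|Z|^{2k-1}\le2^{2kd-1}$ features. Put $\rho(P,Q)=\|E_P\Phi-E_Q\Phi\|_\infty$.

Let $T'\sim P^k$, and let $T$ be independent of $T'$ with independent entries. Changing the law of one entry of $T$ from $P$ to $Q$ changes $Eh(T,T')$ by at most $\rho(P,Q)$, as one sees by conditioning on all other entries. For $T\sim P^k$, the triangle inequality gives $Eh\le2U_k$. Hence $Eh\le2U_k+k\rho(P,Q)$ for $T\sim Q^k$. Another use of the triangle inequality yields
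\begin{equation}\label{eq:cont}
\sup_w|\Delta_P(w)-\Delta_Q(w)|\le4U_k+k\rho(P,Q).
\end{equation}

\textbf{Step 2: the game.} Let $\Lambda=k/\tau$, and define
\[
c(w,\theta)=\max_Q\big[\langle\theta,E_Q\Phi\rangle-r_Q(w)\big],
\]
where $Q$ ranges over the distributions on $Z$. This function is convex in $\theta$ and bounded on $W\times\tilde\Theta$. Since $r_Q(w)$ is convex and continuous in $Q$, (F1) gives
\[
\tilde r_P(w)=\max_{\|\theta\|_1\le\Lambda}\min_Q\big[r_Q(w)+\langle\theta,E_P\Phi-E_Q\Phi\rangle\big]=\min_Q\big[r_Q(w)+\Lambda\rho(P,Q)\big].
\]
Part 1 follows, with $Q=P$ for the upper bound.

Because $\tilde r_P(w)\le1$, the minimum may be restricted to $\mathcal N=\{Q:\rho(P,Q)\le1/\Lambda\}$. By \eqref{eq:cont}, $|\Delta_Q(w)-\Delta_P(w)|\le\eta:=4U_k+\tau$ for $Q\in\mathcal N$. Writing $r_Q(w)=\Delta_Q(w)+V(Q)$, we get
\[
\Big|\tilde r_P(w)-\Delta_P(w)-\min_{Q\in\mathcal N}\big[V(Q)+\Lambda\rho(P,Q)\big]\Big|\le\eta\qquad\text{for all }w.
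\]
The minimum here does not depend on $w$, and $\inf_w\Delta_P(w)=0$. So it is within $\eta$ of $\tilde V(P)$, and $|\tilde\Delta_P(w)-\Delta_P(w)|\le2\eta$. This is part 2.

Finally, $\sup_{w,\theta}|\tilde r_S(w,\theta)-\tilde r_P(w,\theta)|=\Lambda\rho(P_S,P)$, and (F2) gives part 3. \hfill\qed

\subsection{Proof of Lemma \ref{lem:block}}

\textbf{Part 1.} Write $P(B)=P(X\cup Y)$ and $\sigma_i=\sup_{\theta\in\Theta_i}E_P\theta$. Then $D(P)=\frac13(\sigma_1-\sigma_0)-\frac1{60}$, where
\[
\sigma_0=\sup_B\,[2P(B)-g_B(P)],\qquad \sigma_1=\max\Big\{\sigma_0,\ \sup_B\big[2P(B)-\tfrac25\big]\Big\}.
\]
If $G(P)\le2/5$, then $\sigma_1=\sigma_0$. Otherwise some block $B$ has $g:=g_B(P)>2/5$. Every other block $B'$ misses one side of $B$ entirely, since it contains no cross pair of $B$. Therefore
\[
2P(B')\le2(1-g)<\tfrac65<3g\le2P(B)-g.
\]
It follows that $\sigma_0=2P(B)-g$ and $\sigma_1=2P(B)-2/5$. Also $g_{B'}(P)\le P(B')/2<3/10$, so $G(P)=g$. In both cases $\sigma_1-\sigma_0=(G(P)-2/5)_+$. The bound on $|D|$ follows from $G\le1/2$.

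\textbf{Part 2.} We have $\Delta_P(w)=w\,(D(P))_++(1-w)(-D(P))_+$, so it suffices to bound $E|D(P_S)-D(P)|$. Call $B$ heavy if $g_B(P)\ge1/4$, and light otherwise. Two independent draws form a cross pair of a given heavy block with probability at least $1/8$. These events are disjoint for different blocks, so at most $8$ blocks are heavy.

Let $\mathcal A$ be the event that some light block has $g_B(P_S)>2/5$. Such a block has a cross pair $(z_i,z_j)$ in $S$, and this pair determines the block. Condition on $z_i$ and $z_j$. One side of the block has $P$-mass below $1/4$, and it must contain more than $2n/5-1$ of the other $n-2$ samples. A union bound over $(i,j)$ and Hoeffding's inequality give $\Pr(\mathcal A)\le Cn^2e^{-cn}$ with absolute constants $C,c>0$.

Outside $\mathcal A$, only heavy blocks contribute to $(G(P_S)-2/5)_+$ and to $(G(P)-2/5)_+$. The difference of these quantities is then at most the largest deviation $|P_S(X)-P(X)|$ over at most $16$ fixed sides. Now apply (F2).

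\textbf{Part 3.} In the first case $G(P)=1/2$. For the second, note that two points on a common side of a block are not a cross pair of that block, nor, by separation, of any other. Hence $2g_B(P)^2\le1/4$ for all $B$, and $G(P)<2/5$. \hfill\qed

\subsection{Mixing lowers the value}

Both lower bounds use the following lemma.

\begin{Lemma}\label{lem:mix}
Consider a $(1/120,\delta)$-faithful surrogate for a block problem. Let $P_1,\dots,P_k$ be all positive or all negative, and suppose that their average $Q$ has the opposite sign. If some $u\in\tilde W$ has $\tilde\Delta_{P_i}(u)\le\tau<\delta$ for all $i$, then
\[
\tilde V(Q)\le\frac1k\sum_{i=1}^k\tilde V(P_i)+\tau-\delta.
\]
If $W=\{0,1\}$ and the surrogate is on the same models, such a $u$ always exists with $\tau=0$.
\end{Lemma}

\begin{proof}
A primal gap below $1/120$ requires $w<1/2$ under a positive distribution and $w>1/2$ under a negative one. Faithfulness gives $\Delta_{P_1}(\lambda(u))<1/120$. Hence $\Delta_Q(\lambda(u))\ge1/120$, and faithfulness gives $\tilde\Delta_Q(u)\ge\delta$. By convexity of the primal risk in the distribution,
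\[
\tilde V(Q)+\delta\le\tilde r_Q(u)\le\frac1k\sum_i\tilde r_{P_i}(u)\le\frac1k\sum_i\tilde V(P_i)+\tau.
\]
In the two-model case, faithfulness forces the optimal model of the surrogate to be $0$ under every positive distribution and $1$ under every negative one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $M=d^3$. For each $n$ with $2\le n\le d/(32\log_2d)$, put $J_n=\lfloor d/(32n\log_2d)\rfloor\ge1$.

\textbf{Step 1: templates.} We work in a free abelian group and introduce new generators as needed. For each $n$ as above we build a tree of depth $J_n$. Its nodes, called templates, are pairs $B=(X,Y)$ of disjoint finite sets of equal size.

The root is $(\{g\},\{0\})$ for a new generator $g$. At a template $B=(X,Y)$ of depth $j<J_n$, introduce new generators $a_1,\dots,a_M$. The template has one child for each choice of distinct indices $s_1,\dots,s_{2n}\in[M]$ and points $v_1,\dots,v_{2n}\in X\cup Y$, where the points may repeat. This child receives its own new generator $g'$ and has the sides
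\[
X'=\{v_i+a_{s_i}+g':1\le i\le n\},\qquad Y'=\{v_i+a_{s_i}:n<i\le2n\}.
\]
These $2n$ points are distinct, and all their coefficients lie in $\{0,1\}$. We claim:
\begin{quote}
$(\ast)$ Let $x\in X$ and $y\in Y$ for a template $B=(X,Y)$. If $x',y'$ are points of a template $B'$ in any of the trees, and $x'-y'=x-y$, then $B'=B$, $x'=x$ and $y'=y$.
\end{quote}
To see this, give level $2j$ to the own generator of a template of depth $j$. Give level $2j+1$ to the generators $a_s$ introduced at that template. Consider the difference of two distinct points of a template of depth $j$. If they are on the same side, its highest level is $2j-1$, which is odd. If they are on opposite sides, its highest level is $2j$, and its only term of that level is plus or minus the template's own generator. Thus $x'-y'=x-y$ forces $B'=B$, $x'\in X$ and $y'\in Y$. This settles the case $j=0$. For $j\ge1$, the part of level $2j-1$ has the form $a_{s_i}-a_{s_{i'}}$, which identifies both points. This proves $(\ast)$.

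\textbf{Step 2: a small domain.} A template has at most $(2nM)^{2n}\le d^{8n}$ children. So each tree has at most $2d^{8nJ_n}\le2\cdot2^{d/4}$ nodes. Let $\mathcal D$ be the set of all differences of two points of a common template, including $0$. There are at most $d$ trees and at most $d$ points per template, so $|\mathcal D|\le2d^32^{d/4}$.

By Bertrand's postulate there is a prime $q$ with $2^{d-1}<q\le2^d$. For large $d$ we have $|\mathcal D|^2<q$. Map the generators independently and uniformly to $\mathbb Z_q$. Two distinct elements of $\mathcal D$ differ by $\pm1$ or $\pm2$ in some coefficient, so they collide with probability $1/q$. Hence some homomorphism $\pi$ to $\mathbb Z_q$ is injective on $\mathcal D$. In particular, it is injective on the points of each template.

Let $Z=\mathbb Z_q$, and take as blocks all translates $\{\pi(X)+t,\pi(Y)+t\}$, $t\in\mathbb Z_q$, of all templates. Suppose that a cross pair of one block is contained in a second block. By injectivity on $\mathcal D$ and $(\ast)$, the pair comes from the same two points of the same template in both blocks. So the translations agree, and the blocks are equal. The family is therefore separated, and Lemma \ref{lem:block} gives part 1.

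\textbf{Step 3: signs.} Fix $n$ and a template $B=(X,Y)$ of depth less than $J_n$ in the corresponding tree. Let $\mu_B$ be uniform on $\pi(X\cup Y)$. Let $\nu_B$ be the law of $\pi(v+a_s)$, where $v\in X\cup Y$ and $s\in[M]$ are independent and uniform. Thus $\nu_B$ is an average of $M$ translates of $\mu_B$. For a child $B'=(X',Y')$, let $\mu_{X'}$ and $\mu_{Y'}$ be uniform on $\pi(X')$ and $\pi(Y')$, so that $\mu_{B'}=(\mu_{X'}+\mu_{Y'})/2$.

By part 3 of Lemma \ref{lem:block}, $\mu_B$ and $\mu_{B'}$ are positive, while $\mu_{X'}$ and $\mu_{Y'}$ are negative. Two draws from $\nu_B$ have different indices $s$ with probability $1-1/M$. In that case both lie on the side $\pi(Y')$ of some child, because $n\ge2$. So $\nu_B$ is negative. All these signs are invariant under translation.

\textbf{Step 4: one cycle.} Fix a surrogate, and let $\gamma=\sPME_n$. Let $\bar V(\mu)$ be the average of $\tilde V$ over the $q$ translates of $\mu$. Applying Lemma \ref{lem:mix} to every translate and averaging, we obtain
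\begin{equation}\label{eq:drops}
\bar V(\nu_B)\le\bar V(\mu_B)-\delta,\qquad \bar V(\mu_{B'})\le\tfrac12\big[\bar V(\mu_{X'})+\bar V(\mu_{Y'})\big]-\delta.
\end{equation}
Applying the definition of $\gamma$ to every translate of $\nu_B$ gives $E_{S\sim\nu_B^n}\bar V(P_S)\le\bar V(\nu_B)+\gamma$.

Now choose the child $B'$ uniformly at random. Up to a translation, each of $\mu_{X'}$ and $\mu_{Y'}$ is distributed as $P_S$ for $S\sim\nu_B^n$, conditioned on the $n$ indices $s$ being distinct. This event fails with probability at most $n^2/M$. Since $\bar V$ is invariant under translation, \eqref{eq:cond} gives
\[
E\bar V(\mu_{X'})=E\bar V(\mu_{Y'})\le\bar V(\nu_B)+\gamma+Rn^2/M.
\]
Combining this with \eqref{eq:drops}, we find a child $B'$ such that
\[
\bar V(\mu_{B'})\le\bar V(\mu_B)-\big(2\delta-\gamma-Rn^2/M\big).
\]

\textbf{Step 5: iteration.} Start at the root and apply Step 4 a total of $J_n$ times. The values of $\bar V$ lie in an interval of length $R$, so $J_n(2\delta-\gamma-Rn^2/M)\le R$. Finally, $1/J_n\le64n\log_2(d)/d$ and $n^2/M\le1/d$. This gives part 2. \hfill\qed

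\subsection{Proof of Corollary \ref{cor:price}}

For part 1, choose constants $k$ and $\tau$ with $8C_0/\sqrt k+2\tau\le1/240$ in Theorem \ref{thm:upper}. Parts 2 and 3 are immediate if $n>d/(32\log_2d)$, so assume otherwise. Part 2 then follows directly from Theorem \ref{thm:lower}.

For part 3, we first show that the hypothesis implies $R\le20\delta\sqrt n$. Given $P$ and $Q$, let $P_\phi=(\cos^2\phi)P+(\sin^2\phi)Q$ for $\phi\in[0,\pi/2]$. By the Cauchy--Schwarz inequality, $\sum_z\sqrt{P_\phi(z)P_\psi(z)}\ge\cos(\phi-\psi)$. By (F3), $\TV(P_\phi^n,P_\psi^n)\le\sqrt n|\phi-\psi|$. If $|\phi-\psi|\le1/(2\sqrt n)$, the triangle inequality through $\tilde V(P_S)$ gives
\[
\tfrac12|\tilde V(P_\phi)-\tilde V(P_\psi)|\le\sum_{S\in Z^n}\min\{P_\phi^n(S),P_\psi^n(S)\}\,|\tilde V(P_\phi)-\tilde V(P_\psi)|\le2\delta.
\]
At most $5\sqrt n$ such steps lead from $P$ to $Q$, which proves the bound on $R$. The hypothesis also gives $\sPME_n\le\delta$. Theorem \ref{thm:lower} now yields $\delta\ge2\delta-1300\,\delta n^{3/2}\log_2(d)/d$, as required. \hfill\qed

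\subsection{Proof of Theorem \ref{thm:infinite}}

The surrogate may now use different models for distributions of the same sign. To apply Lemma \ref{lem:mix}, we replace averaging over translations by the pigeonhole principle.

\textbf{Step 1: the blocks.} For each integer $K\ge4$ we define finite sets $Z_{K,j}$ with separated families of blocks. The set $Z_{K,0}$ has two points, which are the sides of its only block. Given $Z_{K,j}$, let $\mathcal T$ be the set of nonempty subsets of $Z_{K,j}\times[K^2]$ that have at most one point in each $Z_{K,j}\times\{s\}$. Put $q=K|\mathcal T|+1$ and
\[
Z_{K,j+1}=Z_{K,j}\times[K^2]\times[q]^{\mathcal T}.
\]
Each copy $Z_{K,j}\times\{s\}\times\{x\}$ keeps its old blocks. In addition, whenever $x,x'\in[q]^{\mathcal T}$ differ exactly in the coordinate $T\in\mathcal T$, we add the new block $\{T\times\{x\},\,T\times\{x'\}\}$.

This family is separated. A cross pair of an old block lies in a single copy of $Z_{K,j}$. No new block has two points in one copy, and by induction no other old block contains the pair. A cross pair of a new block has two different last coordinates $x$ and $x'$. No old block contains it, and $\{x,x'\}$ determines the new block.

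Let $Z$ be the disjoint union of all the sets $Z_{K,J}$, with all their blocks. This is a separated family on a countable set, so $U_n\le C_0/\sqrt n$ by Lemma \ref{lem:block}.

\textbf{Step 2: the claim.} Fix a compact faithful surrogate, a sample size $n$, and $\tau\in(0,\delta)$. Let $\gamma=\sPME_n$, and let $F$ be the finite set of models given by compactness. Choose $K\ge\max\{4,|F|,n^2\}$ and $J\ge1$. Call the copies of $Z_{K,j}$ inside $Z_{K,J}$ its $j$-cells. Put
\[
\kappa=2\delta-2\tau-\gamma-Rn^2/K,\qquad v_j=\sup_P\tilde V(P)-j\kappa.
\]
We claim that every $j$-cell supports a positive distribution $P$ with $\tilde V(P)\le v_j$. For $j=0$, take the uniform distribution on the two points.

\textbf{Step 3: induction.} Consider a $(j+1)$-cell, identified with $Z_{K,j}\times[K^2]\times[q]^{\mathcal T}$, and fix $x\in[q]^{\mathcal T}$. Each of the $K^2$ $j$-cells with last coordinate $x$ supports a positive distribution of value at most $v_j$. Assign to each of these distributions a model in $F$ whose surrogate gap is at most $\tau$. Since $|F|\le K$, some $K$ of them receive the same model. Let $Q_x$ be their average.

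Two draws from $Q_x$ fall in different $j$-cells with probability $1-1/K\ge3/4$, and then they form a side of a new block. So $Q_x$ is negative, and Lemma \ref{lem:mix} gives $\tilde V(Q_x)\le v_j+\tau-\delta$.

The entries of $S\sim Q_x^n$ fall in distinct $j$-cells except with probability at most $n^2/(2K)<1$. By the definition of $\gamma$ and \eqref{eq:cond}, there is such a sample $S_x$ with
\[
\tilde V(P_{S_x})\le v_j+\tau-\delta+\gamma+Rn^2/K.
\]
Its support is $T_x\times\{x\}$ for some $T_x\in\mathcal T$. This is a side of a block, so $P_{S_x}$ is negative. Choose $u_x\in F$ with $\tilde\Delta_{S_x}(u_x)\le\tau$.

Color each $x\in[q]^{\mathcal T}$ by the pair $(T_x,u_x)$. There are fewer than $q$ colors, so some color $(T,u)$ occurs more than $q^{|\mathcal T|-1}$ times. Two distinct vectors $x,x'$ of this color therefore agree outside the coordinate $T$. Then $\{T\times\{x\},T\times\{x'\}\}$ is a block, and $P=(P_{S_x}+P_{S_{x'}})/2$ is positive. Lemma \ref{lem:mix}, with the common model $u$, gives
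\[
\tilde V(P)\le v_j+2\tau-2\delta+\gamma+Rn^2/K=v_{j+1}.
\]
This proves the claim.

\textbf{Step 4: conclusion.} The claim for $j=J$ gives $J\kappa\le R$. Since $J$ is arbitrary, $\kappa\le0$. Letting $K\to\infty$ and then $\tau\to0$ yields $\gamma\ge2\delta$. \hfill\qed

\subsection{Proof of Corollary \ref{cor:stable}}

For any $P$ and any fixed $u\in\tilde W$, the two hypotheses of part 1 and (F4) give
\[
E\tilde V(P_S)\le E\tilde r_S(u_S)\le E\tilde r_S(u,\theta_S)+\alpha\le E\tilde r_P(u,\theta_S)+\alpha+\beta\le\tilde r_P(u)+\alpha+\beta.
\]
Taking the infimum over $u$ shows that $\sPME_n\le\alpha+\beta$. In part 2, (F5) gives $\sPME_n\le4LC_e/\sqrt n$. Both conclusions now follow from Theorem \ref{thm:infinite}. \hfill\qed

\end{document}
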